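# Sparsity over Sample Size: the Optimal Rate of Matrix-Vector Methods for the Gaussian Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a low-dimensional solution can speed up first-order optimization, for least squares with $n$ Gaussian observations and a polyhedral regularizer. Let $s$ be the dimension of the face of the regularizer that contains the solution; for the Lasso, $s$ is the number of nonzero coefficients. We first prove a non-asymptotic lower bound for every adaptive randomized algorithm that accesses the design through at most a small multiple of $s$ matrix-vector products. Up to explicit correction terms, each round of products multiplies the objective gap by at least $s/n$. We then give a two-stage proximal method that approaches this rate without knowing $s$. Its analysis assumes a known design covariance, dimension $O(n)$, at most $e^{O(n)}$ faces, bounded signal-to-noise ratio, a bounded sublevel set, and training error bounded away from zero.

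For the Lasso with isotropic design, dimension $O(n)$, bounded signal-to-noise ratio, penalty at least of the order of the noise level over $\sqrt n$, and $s/n$ bounded away from $0$ and $1$, the two bounds match. Accuracy $\varepsilon$ then costs $(1+o(1))\log(1/\varepsilon)/\log(n/s)$ gradient evaluations whenever $1\ll\log(1/\varepsilon)\ll n$.

## 1. Introduction

We study the regularized least-squares problem

$$x^\star\in\arg\min_{x\in\mathbb R^d}\{F(x):=f(x)+g(x)\},\qquad f(x)=\frac1{2n}\|Ax-b\|^2, \tag{1}$$

where $g$ is a fixed polyhedral convex function, possibly encoding constraints. The main example is the Lasso, $g=\lambda\|\cdot\|_1$. We write $F^\star$ for the minimum value. The data follow the Gaussian linear model

$$A=G\Sigma^{1/2},\qquad b=Ax^\dagger+\sigma w, \tag{2}$$

where $G\in\mathbb R^{n\times d}$ and $w\in\mathbb R^n$ have independent standard Gaussian entries, $\Sigma\succ0$ and $\sigma>0$. The vector $x^\dagger$ need not be sparse.

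### 1.1 Structured solutions and linear convergence

Although $f$ is not strongly convex when $d>n$, first-order methods often converge linearly on (1). Agarwal et al. (2012) explained this, down to the statistical precision, through restricted strong convexity. For constrained problems, Oymak et al. (2018) obtained contraction factors in terms of a Gaussian width.

Tang et al. (2017) developed such structure-dependent rates for variance-reduced methods and for a two-stage accelerated coordinate method. Their Lasso experiments also show a phase transition: linear convergence fades as the solution becomes dense. These results leave two questions open. What is the best rate that a solution of given sparsity allows? And must every algorithm slow down as the solution fills in?

### 1.2 Lower bounds and average-case rates

For linear systems, lower bounds against general matrix-vector algorithms are due to Braverman et al. (2020) and Dereziński et al. (2026); see also Chewi et al. (2023) and Chen et al. (2026). For unregularized Gaussian least squares with $d<n$, conjugate gradients contracts the squared error by $d/n$ per step (Deift and Trogdon, 2021). This is the best average-case rate among methods that stay in the span of their gradients (Pedregosa and Scieur, 2020). The recent worst-case theory on the $\ell_1$ ball (Loginov et al., 2026; Martínez-Rubio et al., 2026) concerns sublinear rates.

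For the Gaussian Lasso, Bayati and Montanari (2012) proved that approximate message passing approaches the solution when $n\to\infty$ before the iteration count. Linearizing their state evolution suggests the factor $\|x^\star\|_0/n$ for that algorithm. Finite-sample versions of state evolution (Li and Wei, 2024) carry additive errors polynomial in $1/n$, so they do not reach exponentially small accuracies. Celentano et al. (2020) proved lower bounds for general first-order methods, but for estimating $x^\dagger$ in a fixed number of iterations.

### 1.3 This work

We answer both questions for matrix-vector algorithms in model (2). Take the Lasso with $\Sigma=I$, $d=O(n)$, $\|x^\dagger\|=O(\sigma)$ and $\lambda\gtrsim\sigma/\sqrt n$. Put $s=\|x^\star\|_0$ and suppose that $s/n$ is bounded away from $0$ and $1$. For every small fixed $\eta>0$ we show that, with high probability, the best gap achievable with $k$ gradient evaluations lies between

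$$c\,\sigma^2\Big(\frac sn-\eta\Big)^k\qquad\text{and}\qquad C\,\sigma^2\Big(\frac sn+\eta\Big)^k$$

for all $k$ up to a small multiple of $n$.

Section 2 proves the lower bound, for any polyhedral $g$, any $d$ and any $\Sigma$. The difficulty is that the active face depends on the data, so the active columns are not a Gaussian matrix. We show that on a *fixed* face, beating the rate $s/n$ over a whole run is so unlikely that we can afford a union bound over exponentially many faces.

Section 3 gives the matching algorithm under the regularity conditions of Definition 3.3. Its analysis does not wait for the active face to be identified. Section 4 combines the two results for the Lasso.

**Notation.** $P_V$ and $P_V^\perp$ are the orthogonal projections onto a subspace $V$ and onto its complement. Norms without a subscript are Euclidean or operator norms. For an $m\times j$ standard Gaussian matrix $Z$ and $t>0$ we use

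$$\mathbb P(\|Z\|>\sqrt m+\sqrt j+t)\le e^{-t^2/2},\qquad \mathbb P(\sigma_{\min}(Z)<\sqrt m-\sqrt j-t)\le e^{-t^2/2}, \tag{3}$$

$$\mathbb P(\sigma_{\min}(Z)\le t)\le\Big(\frac{e\sqrt m\,t}{m-j+1}\Big)^{m-j+1}, \tag{4}$$

where the bounds on $\sigma_{\min}$ require $j\le m$. See Davidson and Szarek (2001, Thm. II.13) and Halko et al. (2011, Prop. A.3). For $j=1$, (4) follows from the bound on the Gaussian density, and it holds for a ball with any center.

## 2. A lower bound for all matrix-vector algorithms

### 2.1 Cells and the oracle model

**Definition 2.1** *(Cells.) We fix a partition of $\operatorname{dom}g$ into finitely many relatively open convex sets, called cells, on each of which $g$ is affine. We write $s(x)$ for the dimension of the cell containing $x$. The number of cells is $N$, and the number of cells of dimension $s$ is $N_s$.*

The faces of the epigraph provide such a partition for every polyhedral $g$. For the Lasso the cells are the sign patterns, so $s(x)=\|x\|_0$ and $N_s=2^s\binom ds$. The $\ell_1$ ball, box constraints and one-dimensional total variation also have $N\le3^d$.

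**Definition 2.2** *(Matrix-vector algorithm.) The algorithm receives $b$ and works in rounds. In each round it chooses a batch of vectors $v$ and receives the products $Av$. It then chooses a batch of vectors $u$ and receives the products $A^\top u$. Its choices and its output are arbitrary measurable functions of earlier answers and of an independent random seed.*

A gradient evaluation is one round with two products. For the lower bound, the algorithm may know $g$, $\Sigma$, $\sigma$ and even $x^\dagger$. We denote the training error and the prediction risk of a minimizer by

$$\mathcal E=\frac1n\|Ax^\star-b\|^2,\qquad \mathcal R=\sigma^2+\|\Sigma^{1/2}(x^\star-x^\dagger)\|^2 .$$

### 2.2 The effect of one batch of products

Let $B$ be a standard Gaussian map from a Euclidean space $E$ to $\mathbb R^n$. We expose $B$ gradually. A *state* consists of subspaces $V\subset E$ and $U\subset\mathbb R^n$ with $BV\subset U$, together with the matrix $P_UB$. It determines $Bv$ for $v\in V$ and $B^\top u$ for $u\in U$. The unexposed part $W=P_U^\perp B$ vanishes on $V$.

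We start from $V=\{0\}$ and $U=\{0\}$, and allow two kinds of moves, chosen as functions of the past states.

- A *left move* chooses a subspace $U_1\subset U^\perp$ and sets $V_1=\{0\}$.
- A *right move* chooses a subspace $V_1\subset V^\perp$ and sets $U_1=WV_1$.

In both cases we put

$$V'=V+V_1,\qquad U'=U+U_1,\qquad W'=P_{U'}^\perp B,\qquad X=W|_{V_1},\qquad Z=P_{V'}^\perp W^\top|_{U_1}.$$

The next lemma is the usual Gaussian conditioning argument (Bolthausen, 2014; Braverman et al., 2020).

**Lemma 2.3** *Given the past, $W:V^\perp\to U^\perp$ is standard Gaussian, and hence so is $X$. Given the past and $X$, the map $Z:U_1\to V'^\perp$ is standard Gaussian.*

**Proof** Suppose that the claim on $W$ holds before a move. Then $X$ is independent of $W|_{V'^\perp}$, and $U_1$ is determined by the past and $X$. Splitting the rows of $W|_{V'^\perp}$ along $U_1$ and $U'^\perp$ gives the independent standard Gaussian blocks $Z^\top$ and $W'$. The new state depends only on the past, $X$ and $Z$, so the claim holds for $W'$. ∎

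Our potential function is the length of $W^\top Wz$, the unexposed part of the gradient at a point $z$. It cannot shrink quickly as long as this vector lies in a small known subspace.

**Lemma 2.4** *Let $q\ge1$, $400q\le s\le n$ and $\dim E=s+1$. Consider a move with $\dim U',\dim V'\le4q$, and a subspace $Y\subset V^\perp$ of dimension at most $6q$ determined by the past. Put $Y'=P_{V'}^\perp Y+\operatorname{ran}Z$.*

*There is a variable $\xi\ge0$, determined by the past, $X$ and $Z$, with the following property. For every $z\in E$ with $y:=W^\top Wz\in Y$, the vector $y':=W'^\top W'z$ lies in $Y'$ and*

$$\|y'\|\ge e^{-\xi}\|y\|\ \ \text{(left move)},\qquad \|y'\|\ge e^{-\xi}\sqrt{s/n}\,\|y\|\ \ \text{(right move)}. \tag{5}$$

*Moreover, for an absolute constant $C$ and all $u\ge0$,*

$$\mathbb P\Big(\xi>C\big(\sqrt{q/s}+\sqrt{u/s}+u/s\big)\ \Big|\ \text{past}\Big)\le e^{-u}. \tag{6}$$

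**Proof** If $U_1=\{0\}$, take $\xi=0$. Otherwise let $\beta=P_{U_1}Wz$. Then $y=X^\top\beta+Z\beta+y'$, where the first term lies in $V_1$ and the other two lie in $V'^\perp$. Hence

$$y'=P_{V'}^\perp y-Z\beta\in Y',\qquad \|P_{V_1}y\|\le\|X\|\,\|\beta\|.$$

Let $Z_1$ be the component of $Z/\sqrt s$ in $P_{V'}^\perp Y$, and let $Z_2$ be its component in the complement of that space in $V'^\perp$. The map $(\alpha_1,\alpha_2)\mapsto(\alpha_1-Z_1\alpha_2,\alpha_2)$ has an inverse of norm at most $1+\|Z_1\|$. Therefore

$$\|y'\|\ge\frac{\min\{1,\sigma_{\min}(Z_2)\}}{1+\|Z_1\|}\Big(\|P_{V'}^\perp y\|^2+s\|\beta\|^2\Big)^{1/2}.$$

Since $s\le n$, this gives (5) with

$$\xi=\log(1+\|Z_1\|)+\log_+\frac1{\sigma_{\min}(Z_2)}+\log_+\frac{\|X\|}{\sqrt n}.$$

The matrix $Z_2$ has between $s-9q$ and $s+1$ rows, and at most $4q$ columns. Put $\alpha=(5\sqrt q+t)/\sqrt s$. By Lemma 2.3 and (3), each of the inequalities

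$$\|Z_1\|\le\alpha,\qquad \|X\|\le(1+\alpha)\sqrt n,\qquad \sigma_{\min}(Z_2)\ge1-\alpha$$

fails with probability at most $e^{-t^2/2}$.

If $t\le\sqrt s/4$, then $\alpha\le1/2$ and these inequalities give $\xi\le4\alpha$. If $t>\sqrt s/4$, we replace the third one by (4), which gives $\mathbb P(\sigma_{\min}(Z_2)\le\epsilon)\le(8\epsilon)^{s/2}$. Outside probability $e^{-t^2/2}$, the middle term of $\xi$ is then at most $\log8+t^2/s\le35t^2/s$. Taking $t^2=2(u+\log3)$ proves (6). ∎

### 2.3 The lower bound

**Theorem 2.5** *There is an absolute constant $C$ such that the following holds in model (2). Consider an algorithm that outputs $\hat x$ after at most $k\ge1$ rounds and at most $q\ge1$ products in total, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every minimizer $x^\star$ for which $s=s(x^\star)$ lies in $[400q,n]$ satisfies*

$$F(\hat x)-F^\star\ \ge\ \frac{\mathcal E^2}{\mathcal R}\Big(\frac sn\Big)^{k+2}\exp\Big(-C\Big[1+h+\sqrt{kh}+k\sqrt{q/s}\Big]\Big), \tag{7}$$

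*where $h=s^{-1}\log(2nN_s/\delta)$.*

**Remarks:**

- For the Lasso, $h\le\log(2ed/s)+s^{-1}\log(2n/\delta)$. When $q\ll s$ and $k\gg1+h$, the exponential factor is $e^{-o(k)}$.
- There is no span assumption and no limit on memory or computation.
- The exponent counts rounds, not products. Block Krylov steps and sketched preconditioners cannot improve the rate while they use $o(s)$ products.

**Proof** We fix the random seed. Put $\tilde G=[G,-w]$ and $z(x)=(\Sigma^{1/2}(x-x^\dagger),\sigma)\in\mathbb R^{d+1}$. Then

$$Ax-b=\tilde Gz(x),\qquad \|z(x^\star)\|^2=\mathcal R .$$

Every product with $A$ or $A^\top$ is obtained from one product with $\tilde G$ or $\tilde G^\top$. We add an initial round that computes $b=-\tilde Gz(0)$. We also add a final round that computes $\hat r=\tilde Gz(\hat x)$ and then $\tilde G^\top\hat r$. There are now at most $k+2$ rounds and at most $q+3\le4q$ products.

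**Part 1: reduction to a fixed cell.** Fix a cell $\phi$ of dimension $s\in[400q,n]$. Let $E=\operatorname{span}z(\phi)$, which has dimension $s+1$, and let $B=\tilde G|_E$. We condition on $\tilde G|_{E^\perp}$, which is independent of $B$. Each round can then be simulated by a right move followed by a left move on $B$. Padding with empty moves, we obtain $K=2(k+2)$ moves, during which $\dim U,\dim V\le4q$.

As $g$ is affine on $\phi$, there is a deterministic $\ell\in E$ with $g(x)=\langle\ell,z(x)\rangle$ on $\phi$. Let

$$Y_0=\operatorname{span}\{\ell,\ P_Ee_{d+1}\},$$

where $e_{d+1}$ is the last coordinate vector. We update this subspace as in Lemma 2.4. Its dimension stays at most $2+\dim U\le6q$, so we obtain variables $\xi_1,\dots,\xi_K$ that obey (6). They are defined whether or not $\phi$ contains a minimizer.

**Part 2: large deviations of the whole run.** Let $u_i\ge0$ be the least $u$ with $\xi_i\le C(\sqrt{q/s}+\sqrt{u/s}+u/s)$. By (6), $\mathbb E[e^{u_i/2}\mid\text{past}]\le2$. Markov's inequality gives $\sum_iu_i\le2K+2sh$ outside probability $e^{-sh}$. By Cauchy–Schwarz, and with a new absolute constant, we then have

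$$\sum_{i=1}^K\xi_i\le C\big(k\sqrt{q/s}+\sqrt{kh}+h\big). \tag{8}$$

By (3), outside probability $e^{-sh}$ we also have

$$\|B\|\le\sqrt n\,(3+\sqrt{2h}). \tag{9}$$

The total failure probability for $\phi$ is at most $\delta/(nN_s)$. Thus, with probability at least $1-\delta$, both (8) and (9) hold for all cells of dimension in $[400q,n]$.

**Part 3: the cell of the solution.** Suppose that $x^\star\in\phi$ and put $z=z(x^\star)$. Since $\phi$ is relatively open, $z$ is stationary for $\|Bz\|^2/(2n)+\langle\ell,z\rangle$ on $\{z\in E:z_{d+1}=\sigma\}$. Hence $y_0:=B^\top Bz$ lies in $Y_0$. Also

$$\|y_0\|\ge\frac{\langle y_0,z\rangle}{\|z\|}=\frac{n\mathcal E}{\sqrt{\mathcal R}}.$$

Let $U$ and $W$ refer to the final state. Lemma 2.4 holds for all $z$ simultaneously, so we may iterate (5):

$$\|W^\top Wz\|^2\ge(s/n)^{k+2}\,e^{-2\sum_i\xi_i}\,\|y_0\|^2.$$

The last move ensures that $\hat r\in U$. Therefore

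$$\|A(\hat x-x^\star)\|=\|\hat r-Bz\|\ge\|P_U^\perp Bz\|=\|Wz\|\ge\frac{\|W^\top Wz\|}{\|B\|}.$$

Finally, optimality of $x^\star$ gives $F(\hat x)-F^\star\ge\|A(\hat x-x^\star)\|^2/(2n)$. Combining these inequalities with (8) and (9) proves (7). ∎

## 3. A two-stage subspace method and its convergence analysis

We now take $\Sigma=I$. A known covariance reduces to this case by a linear change of variables, which preserves the cells.

The method keeps a quadratic model of $f$ that has the exact value and gradient on the whole span of the past iterates. It replaces the unexposed part of the Hessian by a multiple of the identity.

---

**Algorithm 1** Two-stage subspace method

**Inputs:** a number $K_0$ of first-stage iterations. Set $L=(2+\sqrt{d/n})^2$.

1. First stage. From $\bar x_0=0$, run $K_0$ proximal gradient steps
$$\bar x_{j+1}=\operatorname{prox}_{g/L}\big(\bar x_j-\nabla f(\bar x_j)/L\big).$$
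Set $V_0=\operatorname{span}\{\bar x_1,\dots,\bar x_{K_0}\}$ and $\gamma=1+\min\{1,s(\bar x_{K_0})/n\}$.

2. Second stage. For $t=0,1,\dots$, set $U_t=\mathbb Rb+AV_t$ and compute
$$x_t=\arg\min_x\Big\{F_t(x):=\frac1{2n}\|P_{U_t}(Ax-b)\|^2+\frac\gamma2\|P_{V_t}^\perp x\|^2+g(x)\Big\}.$$
Then set $V_{t+1}=V_t+\mathbb Rx_t$.

---

The space $U_t$ is spanned by the residuals at the points already visited, and the gradients at those points give $A^\top$ on $U_t$. So $x_t$ costs $K_0+t+1$ gradient evaluations in total. Minimizing $F_t$ needs no further access to $A$, and we assume that it is done exactly. This is a proximal step in a scalar-plus-low-rank metric, as in proximal quasi-Newton methods (Becker and Fadili, 2012). Modelling the unseen part of a matrix is also the idea behind probabilistic linear solvers (Hennig, 2015).

### 3.1 The effect of one iteration

Let $\mathbb P_0$ be the law under which $A$ and $b$ have their marginals from (2) but are independent. Under $\mathbb P_0$, and given $b$, the algorithm exposes $A$ by one left move with $U_1=\mathbb Rb$, followed by right moves. So Lemma 2.3 applies to $W_t=P_{U_t}^\perp A$.

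In particular, $A$ is almost surely injective on $V_t$ as long as $K_0+t+1<n$. Then $F_t$ is strongly convex and $x_t$ is well defined. The same holds under (2), by absolute continuity.

We use two elementary properties of the model. First,

$$F(x)=F_t(x)+\tfrac12\langle x,\Delta_tx\rangle,\qquad \Delta_t=\tfrac1nW_t^\top W_t-\gamma P_{V_t}^\perp. \tag{10}$$

The matrix $\Delta_t$ vanishes on $V_t$, and $\|\Delta_t\|\le L$ when $\|A\|^2\le nL$. Second,

$$\langle y-y',x-x'\rangle\ge\gamma\|P_{V_t}^\perp(x-x')\|^2\quad\text{for }y\in\partial F_t(x),\ y'\in\partial F_t(x'). \tag{11}$$

If $y-y'\in V_t^\perp$, this gives $\|P_{V_t}^\perp(x-x')\|\le\|y-y'\|/\gamma$.

We measure progress by $a_t=\|P_{V_t}^\perp x_t\|$. If $a_t=0$, then $x_t$ minimizes $F$ by (10), and the method stays there. Otherwise we write $a=a_t$ and define

$$v=\frac{P_{V_t}^\perp x_t}{a},\qquad \chi=\frac{\|W_tv\|}{\sqrt n},\qquad \zeta=P_{V_{t+1}}^\perp W_t^\top\frac{W_tv}{\|W_tv\|},\qquad \nu=\chi v+\frac\zeta{\sqrt n}.$$

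Under $\mathbb P_0$ and given the past, $n\chi^2$ is chi-squared with $n-\dim U_t$ degrees of freedom, and $\zeta$ is standard Gaussian in $V_{t+1}^\perp$. For real $\kappa,\beta$ let

$$x(\kappa,\beta)=\arg\min_x\Big\{F_t(x)-\big\langle\kappa v-\beta\zeta/\sqrt n,\ x\big\rangle\Big\}.$$

**Lemma 3.1** *Put $\tau=\langle v,x_{t+1}\rangle$, $\beta=\langle\nu,x_{t+1}\rangle$, $p=P_{V_{t+1}}^\perp x_{t+1}$ and $\omega=-\langle\zeta,p\rangle/\sqrt n$. Then $\tau=(\beta+\omega)/\chi$, and $x_{t+1}=x(\kappa,\beta)$ for $\kappa=\gamma\tau-\chi\beta$. Moreover,*

$$\gamma a_{t+1}^2\le a\Big(\frac{\gamma(\beta+\omega)}\chi+\chi\beta\Big)-\beta^2-\gamma a^2. \tag{12}$$

**Proof** The first identity follows from the definition of $\nu$. The model changes by

$$F_{t+1}(x)=F_t(x)-\frac\gamma2\langle v,x\rangle^2+\frac12\langle\nu,x\rangle^2.$$

Hence $\gamma\tau v-\beta\nu\in\partial F_t(x_{t+1})$, which is the second claim. Since $0\in\partial F_t(x_t)$ and $\langle\nu,x_t\rangle=\chi a$, inequality (11) gives

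$$\gamma\big[(\tau-a)^2+\|p\|^2\big]\le\gamma\tau(\tau-a)-\beta(\beta-\chi a).$$

As $\|p\|=a_{t+1}$, rearranging gives (12). ∎

The term $\omega$ measures how well the new iterate fits the fresh noise $\zeta$. We bound it by a cell dimension, using an exponential counterpart of Stein's (1981) identity.

**Lemma 3.2** *Condition on the past under $\mathbb P_0$. Fix $\kappa',\beta'\in\mathbb R$ and $\theta>0$ with $\theta|\beta'|\le a/2$. Put $x'=x(\kappa',\beta')$, $p'=P_{V_{t+1}}^\perp x'$ and $\omega'=-\langle\zeta,p'\rangle/\sqrt n$. With probability at least $1-e^{-\theta^2n}$,*

$$\omega'\le\frac{s(x')}n\Big(\frac{|\beta'|}\gamma+\frac{\theta\beta'^2}a\Big)+\theta\Big(\frac{\|p'\|^2}{2a}+a\Big). \tag{13}$$

**Proof** We have $x'=\nabla F_t^*(\kappa'v-\beta'\zeta/\sqrt n)$, where $F_t^*$ is the convex conjugate. This is a Lipschitz function of $\zeta$. By (11), the derivative of $p'$ is almost everywhere of the form $-\beta'J/\sqrt n$, with $J$ symmetric and $0\preceq J\preceq I/\gamma$. (For $\beta'=0$ take $J=0$.)

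On the set where $x'$ lies in a given cell, its derivative almost everywhere takes values in the direction space of that cell. Hence $\operatorname{rank}J\le s(x')$ almost everywhere.

The map $\zeta\mapsto\zeta+\theta\sqrt n\,p'/a$ is the identity plus a $\frac12$-Lipschitz map, so it is a bi-Lipschitz bijection of $V_{t+1}^\perp$. Changing variables in the Gaussian integral gives

$$\mathbb E\Big[\det\Big(I-\frac{\theta\beta'}aJ\Big)\exp\Big(\frac{\theta n\omega'}a-\frac{\theta^2n\|p'\|^2}{2a^2}\Big)\Big]=1.$$

Since $\log(1-u)\ge-u-u^2$ on $[0,\frac12]$, the logarithm of the determinant is at least

$$-s(x')\Big(\frac{\theta|\beta'|}{\gamma a}+\frac{\theta^2\beta'^2}{a^2}\Big).$$

Markov's inequality at level $e^{\theta^2n}$ now yields (13). ∎

These lemmas explain the choice of $\gamma$. If $\chi=1$, $\gamma=1+s/n$ and $\omega\le s|\beta|/(\gamma n)$, then the right side of (12) is at most

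$$2\gamma a|\beta|-\beta^2-\gamma a^2\le\gamma(\gamma-1)a^2.$$

This says that $a_{t+1}^2\le(s/n)\,a_t^2$.

### 3.2 Convergence at the optimal rate

**Definition 3.3** *Let $\Lambda\ge1$. The model is $\Lambda$-bounded if*

$$\Sigma=I,\qquad d\le\Lambda n,\qquad N\le e^{\Lambda n},\qquad g(0)<\infty,\qquad \|x^\dagger\|\le\Lambda\sigma.$$

*An instance $(A,b)$ is $\Lambda$-regular if the set $\{x:F(x)\le F(0)+\sigma^2\}$ lies in the ball $\{\|x\|\le\Lambda\sigma\}$ and $\mathcal E\ge\sigma^2/\Lambda$.*

The next lemma says that nearly stationary points have nearly the same cell dimension as the solution. We prove it in the appendix.

**Lemma 3.4** *Fix $\theta\in(0,1)$ and $\Lambda,D\ge1$. There is $\epsilon>0$, depending only on these parameters, such that the following holds for $n\ge2/\theta$ in every $\Lambda$-bounded model with $\sigma=1$, outside an event of $\mathbb P_0$-probability at most $e^{-Dn}$.*

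*Suppose that $\|A\|^2\le nL$, the instance is $\Lambda$-regular, and a minimizer has $s(x^\star)\le(1-\theta)n$. Then every $x$ with $F(x)\le F(0)+1$ and $\operatorname{dist}(0,\partial F(x))\le\epsilon$ satisfies $|s(x)-s(x^\star)|<\theta n$.*

**Theorem 3.5** *Fix $\eta\in(0,\frac12)$ and $\Lambda\ge1$. There are $K_0,c,C>0$, depending only on $\eta$ and $\Lambda$, such that the following holds with probability at least $1-Ce^{-cn}$ in every $\Lambda$-bounded model (2). If the instance is $\Lambda$-regular and a minimizer has $s=s(x^\star)\le(1-2\eta)n$, then Algorithm 1 satisfies*

$$F(x_k)-F^\star\le C\sigma^2\Big(\frac sn+\eta\Big)^k\qquad\text{for all }k\le cn. \tag{14}$$

**Remarks:**

- The method does not know $s$, $x^\dagger$ or $\sigma$. It reads $\gamma$ off the output of the first stage.
- The length of the first stage does not grow with $n$. The constants that the proof gives for small $\eta$ are large.
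- The bound reaches accuracies exponentially small in $n$, far below the statistical precision.

**Proof** By scaling we take $\sigma=1$. By enlarging $C$ we may assume that $n$ exceeds any threshold depending on $\eta$ and $\Lambda$. In this proof, $C_1$, $C_2$ and the constants in $O(\cdot)$ depend only on $\Lambda$.

We will choose a small $\theta\le\eta$ depending on $\eta$ and $\Lambda$, and we choose $K_0$ last. Put $T=\lfloor\theta n/4\rfloor$, so that $\dim U_t\le\theta n/2$ for $t\le T$ and large $n$. We work on the event $\|A\|^2\le nL$, which by (3) fails with probability at most $e^{-n/2}$. Steps with $a_t=0$ satisfy every bound on $a_{t+1}$ below, and we ignore them.

**Part 1: change of measure.** Put $\varsigma^2=1+\|x^\dagger\|^2$. The density of (2) with respect to $\mathbb P_0$ is at most $\varsigma^n\exp(\|b\|^2/(2\varsigma^2))$. This is at most $(e\varsigma)^n$ unless $\|b\|^2>2n\varsigma^2$, an event of probability at most $e^{-n/7}$.

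Let $D=2+\frac12\log(1+\Lambda^2)$. An event of $\mathbb P_0$-probability at most $e^{-Dn}$ then has probability at most $2e^{-n/7}$ under (2). We call such events negligible. We discard three of them, the first being the one in Lemma 3.4.

**Part 2: a bound for every step.** By (4), each step has $\mathbb P_0(\chi\le u)\le(4u)^{n/2}$. So, outside a negligible event, $\chi$ is bounded below at all steps $t<T$ by a positive constant depending only on $\Lambda$.

We also have $\chi\le\sqrt L$, $\|\zeta\|\le\sqrt{nL}$ and $1\le\gamma\le2$. In particular $|\omega|\le\sqrt L\,a_{t+1}$. Inequality (12) then gives $a_{t+1}^2+\beta^2\le O(a_t)(a_{t+1}+|\beta|)$. Hence, for some $C_1\ge1$,

$$a_{t+1},\ |\beta|,\ |\omega|,\ |\tau|,\ |\kappa|\ \le\ C_1a_t. \tag{15}$$

**Part 3: few steps are bad.** We require $\theta\le1/(2C_1)$. Call step $t$ *good* if $|\chi-1|\le\theta$ and (13) holds at every point of the grid

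$$(\kappa',\beta')\in(\theta a_t\mathbb Z)^2\cap[-C_1a_t,C_1a_t]^2.$$

This grid is determined by the past and has at most $(1+2C_1/\theta)^2$ points. By (3) and Lemma 3.2, for large $n$ a step is bad with conditional $\mathbb P_0$-probability at most $e^{-\theta^2n/40}$.

The probability of at least $M$ bad steps before time $T$ is therefore at most $(ne^{-\theta^2n/40})^M$. For $M=\lceil80D/\theta^2\rceil$ and large $n$, this event is negligible.

**Part 4: the first stage.** The proximal gradient map is a composition of two firmly nonexpansive maps. Its step lengths are therefore nonincreasing, and their squares sum to at most $2\|x^\star\|^2\le2\Lambda^2$. Write $\bar x=\bar x_{K_0}$. Then $F(\bar x)\le F(0)$, and

$$\bar y:=(A^\top A/n-LI)(\bar x_{K_0}-\bar x_{K_0-1})\in\partial F(\bar x),\qquad \|\bar y\|\le L\Lambda\sqrt{2/K_0}.$$

For large $K_0$, Lemma 3.4 gives

$$|\gamma-1-s/n|\le\theta. \tag{16}$$

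We next bound $a_0$. Since $\bar x\in V_0$, identity (10) gives $F_0(\bar x)=F(\bar x)$ and $\bar y\in\partial F_0(\bar x)$. Let $\alpha=\min\{a_0,L^{-1/2}\}$, and take $x$ on the segment $[\bar x,x_0]$ with $\|P_{V_0}^\perp x\|=\alpha$. By convexity $F_0(x)\le F_0(\bar x)$, so $F(x)\le F(0)+\frac12$. Regularity gives $\|x-\bar x\|\le2\Lambda$, and thus

$$0\ge F_0(x)-F_0(\bar x)\ge-2\Lambda\|\bar y\|+\frac\gamma2\alpha^2.$$

Hence a large enough $K_0$ makes $a_0$ smaller than any prescribed constant.

**Part 5: good steps contract.** Consider a good step with $a_t\le a_*$, where $a_*$ is a small constant depending on $\theta$ and $\Lambda$. Round the pair $(\kappa,\beta)$ of Lemma 3.1 towards zero to a grid point $(\kappa',\beta')$. Define $x',p',\omega'$ as in Lemma 3.2.

The vector $y'=\kappa'v-\beta'\zeta/\sqrt n$ lies in $V_t^\perp\cap\partial F_t(x')$ and has norm $O(a_t)$. By (11),

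$$\|P_{V_t}^\perp x'\|=O(a_t),\qquad \|p-p'\|=O(\theta a_t),\qquad |\omega-\omega'|=O(\theta a_t).$$

By (10), $y'+\Delta_tx'$ is a subgradient of $F$ at $x'$ of norm $O(a_t)$. Since $F_t(x_t)\le F_t(0)=F(0)$, we also have

$$F(x')\le F_t(x_t)+\langle y',x'-x_t\rangle+O(a_t^2)\le F(0)+O(a_t^2).$$

For small $a_*$, Lemma 3.4 therefore applies to $x'$. With (16) it gives $s(x')/n\le\gamma-1+2\theta$. Now (13) yields

$$\omega\le\frac{\gamma-1}\gamma|\beta|+O(\theta a_t).$$

We substitute this in (12), and use (15) and $|\chi-1|\le\theta$:

$$\gamma a_{t+1}^2\le2\gamma a_t|\beta|-\beta^2-\gamma a_t^2+O(\theta a_t^2)\le\big(\gamma^2-\gamma+O(\theta)\big)a_t^2.$$

By (16), $a_{t+1}^2\le(s/n+C_2\theta)a_t^2$. We fix $\theta$ so that also $C_2\theta\le\eta$, and put $\rho=s/n+\eta\in[\eta,1-\eta]$.

Finally we choose $K_0$ so large that (16) holds and $C_1^Ma_0\le a_*$. By (15), each of the at most $M$ bad steps multiplies $a_t$ by at most $C_1$. Induction then gives

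$$a_t\le a_*\qquad\text{and}\qquad a_t^2\le a_*^2\,\eta^{-M}\rho^t\qquad\text{for all }t\le T. \tag{17}$$

**Part 6: the objective gap.** By (10), (15) and the optimality of $x_t$ for $F_t$,

$$F(x_t)\le F_t(x_{t+1})+O(a_t^2)\le F(x_{t+1})+O(a_t^2).$$

For small $a_*$ we have $F(x_T)\le F(0)+1$. Also $\Delta_Tx_T\in\partial F(x_T)$, so regularity gives $F(x_T)-F^\star\le2\Lambda La_T$. Therefore

$$F(x_k)-F^\star\le O\Big(\sum_{t=k}^{T-1}a_t^2+a_T\Big).$$

By (17), the right side is at most a constant times $\rho^k+\rho^{T/2}$. This proves (14) for $k\le T/2$. ∎

## 4. The Lasso and its phase transition

For the Lasso, the regularity conditions follow from bounds on the parameters.

**Corollary 4.1** *Fix $\eta\in(0,\frac14)$ and $\Lambda\ge1$. There are $K_0,c,C>0$, depending only on $\eta$ and $\Lambda$, with the following property. Consider model (2) with*

$$g=\lambda\|\cdot\|_1,\qquad \Sigma=I,\qquad d\le\Lambda n,\qquad \|x^\dagger\|\le\Lambda\sigma,\qquad \lambda\ge\frac\sigma{\Lambda\sqrt n}.$$

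*Fix any algorithm that makes at most $cn$ products, and let $\hat x_k$ be its output after $k$ rounds. Let $x_k$ be the iterates of Algorithm 1. With probability at least $1-Ce^{-cn}$, if $s=\|x^\star\|_0$ satisfies $2\eta\le s/n\le1-2\eta$, then for all $1\le k\le cn$,*

$$F(\hat x_k)-F^\star\ge c\,\sigma^2\Big(\frac sn-\eta\Big)^k,\qquad F(x_k)-F^\star\le C\,\sigma^2\Big(\frac sn+\eta\Big)^k.$$

**Proof** Here implicit constants depend on $\eta$ and $\Lambda$, and we may assume that $n$ is large. Let $j=\lceil c'n\rceil$ for a small $c'$ depending on $\Lambda$. By (3) and a union bound over supports, outside exponentially small probability we have $\|A\|^2\le nL$, $F(0)=O(\sigma^2)$, and

$$\tfrac12\|x\|\le\|Ax\|/\sqrt n\le\tfrac32\|x\|\qquad\text{for all $j$-sparse }x.$$

Split an arbitrary $x$ into blocks of $j$ coordinates, in decreasing order of magnitude. The norms of all blocks after the first sum to at most $\|x\|_1/\sqrt j$. This gives the standard inequality

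$$\|x\|\le2\|Ax\|/\sqrt n+4\|x\|_1/\sqrt j.$$

If $F(x)\le F(0)+\sigma^2$, then $\|Ax\|$ and $\|x\|_1$ are both $O(\sigma\sqrt n)$, so $\|x\|=O(\sigma)$. In particular $\mathcal R=O(\sigma^2)$.

On the support of $x^\star$, the entries of $\nabla f(x^\star)$ equal $\pm\lambda$. Hence $\lambda^2s\le\|\nabla f(x^\star)\|^2\le L\mathcal E$, and $\mathcal E$ is at least a constant times $\sigma^2$. Since $N=3^d$, Theorem 3.5 applies with a larger $\Lambda$ and gives the upper bound.

For the lower bound, we apply Theorem 2.5 with $\delta=e^{-n}$ to each $k\le cn$. Here $h=O(1)$. For small $c$ we have $400q\le s$, and the exponential factor in (7) is at least a constant times $e^{-\eta k}$. It remains to note that $(s/n)e^{-\eta}\ge s/n-\eta$. ∎

Now keep $\Lambda$ fixed, let $n\to\infty$, and let $\varepsilon\to0$ with $\log(1/\varepsilon)=o(n)$. Suppose that $s/n$ stays in a compact subset of $(0,1)$ with probability tending to one. Letting $\eta\to0$ slowly in Corollary 4.1, we find that the optimal number of gradient evaluations for a gap of $\varepsilon\sigma^2$ is

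$$(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\big(n/\|x^\star\|_0\big)}.$$

To leading order, $d$, $\lambda$ and $x^\dagger$ enter only through the sparsity of the solution. The cost of each digit of accuracy grows like $n/(n-\|x^\star\|_0)$ as the support size approaches $n$. In this model, a slowdown of the kind reported by Tang et al. (2017) is thus unavoidable for matrix-vector methods.

Three limits of these results should be kept in mind. They count products with the design, not arithmetic operations. They concern Gaussian data and polyhedral regularizers, so the nuclear norm is not covered. Finally, methods such as SAGA or coordinate descent see the whole matrix after one pass over its rows or columns, and Theorem 2.5 does not constrain their multi-pass behavior.

## 5. Appendix

### 5.1 The proof for Lemma 3.4 (stability of the cell dimension)

**Proof** For a cell $\phi$, let $T_\phi$ be its direction space, let $P_\phi$ be the projection onto $T_\phi$, and let $\ell_\phi\in T_\phi$ be the slope of $g$ on $\phi$. Since $\phi$ is relatively open,

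$$P_\phi y=P_\phi\nabla f(x)+\ell_\phi\qquad\text{for }x\in\phi,\ y\in\partial F(x). \tag{18}$$

If $\dim\phi\le(1-\theta)n$, there is almost surely a unique point $x_\phi$ in the affine hull of $\phi$ with $P_\phi\nabla f(x_\phi)+\ell_\phi=0$. Put $r_\phi=Ax_\phi-b$.

We claim that for a small $\epsilon_1$ depending on $\theta,\Lambda,D$, outside $\mathbb P_0$-probability $e^{-Dn}$, every such $\phi$ satisfies

$$\|Au\|\ge\epsilon_1\sqrt n\,\|u\|\qquad\text{for all }u\in T_\phi, \tag{19}$$

$$\Big\|\frac1nP_\psi A^\top r_\phi+\ell_\psi\Big\|\ge\epsilon_1\frac{\|r_\phi\|}{\sqrt n}\qquad\text{for all cells }\psi\text{ with }\dim\psi\ge\dim\phi+\theta n. \tag{20}$$

For (20), condition on $b$ and on the restriction of $A$ to $\operatorname{span}\phi$. These determine $r_\phi$. The space $T_\psi\cap(\operatorname{span}\phi)^\perp$ has dimension at least $\theta n-1\ge\theta n/2$. The component of $A^\top r_\phi$ in this space is $\|r_\phi\|$ times a standard Gaussian vector.

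By (4), for fixed cells each of (19) and (20) fails with probability at most $(4\epsilon_1/\theta)^{\theta n/2}$. A union bound over at most $2e^{2\Lambda n}$ events proves the claim.

Now let $x$ be as in the lemma, and take $y\in\partial F(x)$ with $\|y\|\le\epsilon$. Monotonicity of $\partial g$ and regularity give

$$\|A(x-x^\star)\|^2/n\le\langle y,x-x^\star\rangle\le2\Lambda\epsilon.$$

Suppose that $|s(x)-s(x^\star)|\ge\theta n$. Of the two points $x$ and $x^\star$, let $x'\in\phi$ be the one whose cell has the smaller dimension, and let $x''\in\psi$ be the other. Then $\dim\phi\le(1-\theta)n$.

By (18), $\|P_\phi A^\top A(x'-x_\phi)\|\le n\epsilon$. Taking the inner product with $x'-x_\phi\in T_\phi$ and using (19) gives

$$\|A(x'-x_\phi)\|/\sqrt n\le\epsilon/\epsilon_1.$$

So $r_\phi$ lies within $\epsilon'\sqrt n$ of the residuals at both $x$ and $x^\star$, where $\epsilon'=\epsilon/\epsilon_1+\sqrt{2\Lambda\epsilon}$.

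By (18) at $x''$, the left side of (20) is at most $\epsilon+\sqrt L\,\epsilon'$. Since $\mathcal E\ge1/\Lambda$, its right side is at least $\epsilon_1(\Lambda^{-1/2}-\epsilon')$. For small enough $\epsilon$ this is a contradiction. ∎
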